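\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=3cm, right=3cm, bottom=2.5cm, top=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\define}{\triangleq}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}

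\begin{document}
\title{Monotonicity of the Rescaled Log-Sobolev and Poincar\'e Constants
of Gibbs Measures on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\varpi_\beta$ and $\alpha_\beta$ be the Log-Sobolev and Poincar\'e
constants of a Gibbs measure at inverse temperature $\beta$. We prove that
$\beta\varpi_\beta$ and $\beta^2\alpha_\beta$ are non-decreasing in $\beta$ for every
continuous Hamiltonian on a bounded or unbounded interval. Neither convexity nor symmetry
is assumed, and both powers of $\beta$ are optimal. As an application, the
zero-temperature limit of Chewi and Stromme becomes, on the line and under their
hypotheses, an upper bound at every temperature. On $\R^d$, $d\geq 2$, we show that both
monotonicity statements can fail by an arbitrarily large factor.
\end{abstract}

\section{Introduction and Main Results}

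The speed at which a Langevin diffusion equilibrates is governed by the optimal constants
in two functional inequalities for its invariant measure \cite{BGL,Gross}. Much is known
about these constants in the limit of low temperature. Exact information on how they
change between two given temperatures is much scarcer.

Let $U\subset\R^d$ be a domain, $H:U\to\R$ a continuous Hamiltonian, and $\beta>0$. If
$Z_\beta\define\int_Ue^{-\beta H}\,dx$ is finite, we set
$d\mu_\beta\define Z_\beta^{-1}e^{-\beta H}dx$. The \emph{Poincar\'e constant}
$\alpha_\beta$ and the \emph{Log-Sobolev constant} $\varpi_\beta$ are the least numbers
in $(0,\infty]$ with
\begin{equation*}
\var_{\mu_\beta}(f)\leq\alpha_\beta\,\E_\beta(f),\qquad
\ent_{\mu_\beta}(f^2)\leq\varpi_\beta\,\E_\beta(f)
\qquad\forall f\in H^1(U,\mu_\beta),
\end{equation*}
where $\E_\beta(f)\define\int|\nabla f|^2\,d\mu_\beta$ and
$\ent_\mu(g)\define\int g\log\big(g/\int g\,d\mu\big)\,d\mu$. One always has
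$2\alpha_\beta\leq\varpi_\beta$.

Sieber \cite{Sieber} computed $\partial_\beta\alpha_\beta$ and deduced that
$\alpha_\beta$ decreases for even single-well Hamiltonians on a bounded interval. By a
numerical evaluation of two-sided bounds, he also found that $\varpi_\beta$ need not be
monotone in this class. This leads us to the following question: \emph{How fast can the
two constants decrease, and does the Log-Sobolev constant obey any monotonicity law at
all?} On the line, the answer turns out to be independent of the shape of $H$.

\begin{theorem}[Log-Sobolev constant]\label{thm:lsi}
Let $U\subset\R$ be an open interval, bounded or not, and let $H:U\to\R$ be continuous.
Let $0<\beta_1<\beta_2$ and assume that $Z_{\beta_2}$ and $\varpi_{\beta_2}$ are finite.
Then $Z_{\beta_1}<\infty$ and
\begin{equation}\label{eq:lsi}
\beta_1\varpi_{\beta_1}\leq\beta_2\varpi_{\beta_2}.
\end{equation}
The inequality is strict if $U$ is bounded and $H\in\C^\infty(\overline U)$.
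\end{theorem}

\begin{theorem}[Poincar\'e constant]\label{thm:poincare}
Let $U$, $H$, $\beta_1$, and $\beta_2$ be as above, but assume only that $Z_{\beta_2}$
and $\alpha_{\beta_2}$ are finite. Then $Z_{\beta_1}<\infty$ and
\begin{equation}\label{eq:poincare}
\beta_1^2\alpha_{\beta_1}\leq\beta_2^2\alpha_{\beta_2}.
\end{equation}
If $U$ is bounded and $H\in\C^\infty(\overline U)$, then for all $\beta>0$
\begin{equation}\label{eq:formula}
\beta\,\partial_\beta\log\big(\beta^2\alpha_\beta\big)
=\frac12\int_U\big(\alpha_\beta\varphi'^2-\varphi^2\big)
\log\frac{\alpha_\beta\varphi'^2}{\varphi^2}\,d\mu_\beta>0,
\end{equation}
where $\varphi$ is the first non-constant Neumann eigenfunction of
$L_\beta\define\partial_x^2-\beta H'\partial_x$, normalized in $L^2(\mu_\beta)$.
\end{theorem}

The integral in \eqref{eq:formula} is the symmetrized relative entropy of two probability
measures, the mass distribution $\varphi^2\mu_\beta$ and the energy distribution
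$\alpha_\beta\varphi'^2\mu_\beta$ of the eigenfunction.

\begin{example}
On $U=\R$, the Hamiltonian $H(x)=x^2/2$ has $\varpi_\beta=2/\beta$, and $H(x)=|x|$ has
$\alpha_\beta=4/\beta^2$. Equality thus occurs in \eqref{eq:lsi} and \eqref{eq:poincare},
and neither power of $\beta$ can be lowered.
\end{example}

Theorem~\ref{thm:lsi} has a dynamical meaning. For smooth confining $H$, the best
exponential rate of entropy decay for the diffusion
\begin{equation*}
dX_t=-H'(X_t)\,dt+\sqrt{2/\beta}\,dB_t
\end{equation*}
is $4/(\beta\varpi_\beta)$, see \cite[Section 5.2]{BGL}. Hence, \emph{on the line, more
noise never lowers this rate}. By tensorization, \eqref{eq:lsi} and \eqref{eq:poincare}
extend to Hamiltonians of the form $\sum_iH_i(x_i)$. For general Hamiltonians in higher
dimension, no comparison of this kind survives:

\begin{theorem}[Higher dimensions]\label{thm:failure}
Let $d\geq2$, $0<\beta_1<\beta_2$, and $R>0$. There is an $H\in\C^\infty(\R^d)$ with
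$Z_\beta<\infty$ for all $\beta>0$ such that $\varpi_{\beta_2}\leq4$ and
$\alpha_{\beta_1}\geq R$.
\end{theorem}

Let us compare these results with earlier work. The criteria of Muckenhoupt
\cite{Muckenhoupt} and of Bobkov and G\"otze \cite{BG} determine both constants on the
line up to numerical factors, which is too coarse to detect monotonicity. The
Holley--Stroock principle \cite{HS} compares two temperatures at a cost exponential in
the oscillation of $H$. The Bakry--\'Emery criterion \cite{BE} bounds $\beta\varpi_\beta$
for uniformly convex $H$. The sharp results of Menz and Schlichting \cite{MS} and of
Chewi and Stromme \cite{CS} concern the limit $\beta\to\infty$. The latter work, which
identifies $\lim\beta\varpi_\beta$, is the closest to Theorem~\ref{thm:lsi}. Exact values
at all temperatures are available for special Hamiltonians, most recently for the $O(2)$
single-spin measure on the circle \cite{Demin}. Finally, Chehab, Korba, Stromme, and
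Vacher \cite{CKSV} showed that geometric interpolation between a density on $\R$ and a
Gaussian can make both constants exponentially worse. By our theorems, this cannot happen
when the Gaussian is replaced by the Lebesgue measure. We have not found \eqref{eq:lsi},
\eqref{eq:poincare}, or \eqref{eq:formula} in the literature.

Most of the work goes into Theorem~\ref{thm:lsi}. In contrast to \eqref{eq:formula}, the
relevant derivative has no visible sign. We express it through the law of $\log f^2$,
where $f$ is an extremal function, and run a heat flow on this law. Two variance bounds,
which record that $f$ is a maximizer and not just a critical point, force the derivative
to decrease to zero along the flow.

Section~\ref{sec:derivative} contains the derivative formulae and states the key
inequality, Proposition~\ref{prop:positive}. The three theorems are deduced in
Section~\ref{sec:proofs} and applied in Section~\ref{sec:application}. The key inequality
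is proven in Section~\ref{sec:positive}.

\section{Derivatives of the Optimal Quotients}\label{sec:derivative}

In this section $U=(a,b)$ is bounded, $H\in\C^\infty(\overline U)$, and $\beta>0$ is
fixed. Both constants are then finite. We omit the index $\beta$ and write
$d\mu=m\,dx=e^{-V}dx$, so that $mLf=(mf')'$ and $\mu_{\theta\beta}\propto e^{-\theta V}$.

\subsection{The Log-Sobolev Constant as Nonlinear Eigenvalue Problem}

We start with an observation valid on any interval. Let $J$ be a compact subinterval and
extend $f\in H^1(J)$ by constants to a continuous function $\bar f$. Since
$\ent_\mu(g)=\inf_{k>0}\int\big(g\log(g/k)-g+k\big)\,d\mu$ and
$\var_\mu(g)=\inf_k\int(g-k)^2\,d\mu$ have non-negative integrands,
\begin{equation}\label{eq:extension}
\mu(J)\ent_{\mu(\cdot|J)}(f^2)\leq\ent_\mu(\bar f^2),\qquad
\mu(J)\var_{\mu(\cdot|J)}(f)\leq\var_\mu(\bar f).
\end{equation}
The existence statement in the next lemma goes back to Rothaus \cite{Rothaus} and the
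monotonicity to Miclo \cite{Miclo}. We include a proof of the precise form we need.

\begin{lemma}\label{lem:extremal}
If $\varpi>2\alpha$, there is a positive $f\in\C^\infty(\overline U)$ with
$\int f^2\,d\mu=1$, $\ent_\mu(f^2)=\varpi\E(f)$, and
\begin{equation}\label{eq:EL}
\varpi Lf+f\log f^2=0,\qquad f'(a)=f'(b)=0.
\end{equation}
Moreover, $f'$ has no zero in $U$, and its zeros at $a$ and $b$ are simple.
\end{lemma}
\begin{proof}
Take non-constant $f_n\geq0$ with $\int f_n^2\,d\mu=1$ and
$\ent_\mu(f_n^2)/\E(f_n)\to\varpi$. As
$\ent_\mu(f_n^2)\leq\log\|f_n\|_\infty^2\leq C+\log(1+\E(f_n))$, the energies are
bounded. A subsequence therefore converges weakly in $H^1$ and uniformly to some $f$. If
$f\equiv1$, a Taylor expansion gives $\ent_\mu(f_n^2)/\var_\mu(f_n)\to2$, contradicting
$\varpi>2\alpha$. So $f$ is non-constant, and it is extremal by lower semicontinuity of
$\E$.

Every normalized extremal solves the Euler--Lagrange equation \eqref{eq:EL}. The
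nonlinearity satisfies Osgood's condition, so solutions are determined by their Cauchy
data. At a zero of $f\geq0$ we would have $f'=0$, and thus $f\equiv0$. Hence $f$ is
positive and smooth. Similarly, $f'=f''=0$ at some point would force $f\equiv1$. All
zeros of $f'$ are therefore simple, and the same holds for every non-constant,
non-negative extremal.

Suppose that $f'(c)=0$ for some $c\in U$. One of the intervals $J=[a,c]$ and $J=[c,b]$
satisfies $\int_Jf^2\,d\mu\leq\mu(J)$. Using \eqref{eq:extension}, and then testing
\eqref{eq:EL} against $f$ on $J$, we get for the extension $\bar f$ of $f|_J$
\begin{equation*}
\ent_\mu(\bar f^2)\geq\int_Jf^2\log f^2\,d\mu=\varpi\int_Jf'^2\,d\mu=\varpi\E(\bar f).
\end{equation*}
Thus $\bar f$ is a non-constant extremal which is constant on an interval. We have just
excluded this.
\end{proof}

\subsection{Two Derivative Formulae}

Let $\varphi$ be the eigenfunction from Theorem~\ref{thm:poincare}, so that
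$\alpha L\varphi=-\varphi$, and let $f$ be as in Lemma~\ref{lem:extremal} when it
applies. We freeze these functions and vary the temperature:
\begin{equation}\label{eq:quotients}
P(\theta)\define\frac{\var_{\mu_{\theta\beta}}(\varphi)}{\E_{\theta\beta}(\varphi)}
\leq\alpha_{\theta\beta},\qquad
Q(\theta)\define\frac{\ent_{\mu_{\theta\beta}}(f^2)}{\E_{\theta\beta}(f)}
\leq\varpi_{\theta\beta}.
\end{equation}
Both quotients are smooth in $\theta>0$, and both inequalities are equalities at
$\theta=1$.

\begin{proposition}\label{prop:P}
We have
\begin{equation}\label{eq:P}
(\log P)'(1)=-2+\frac12\int_U\big(\alpha\varphi'^2-\varphi^2\big)
\log\frac{\alpha\varphi'^2}{\varphi^2}\,d\mu.
\end{equation}
If $\varpi=2\alpha$, then $(\log P)'(1)>-1$.
\end{proposition}
\begin{proof}
After a dilation of $U$ we may assume $\alpha=1$, so that
$\int\varphi'^2\,d\mu=\int\varphi^2\,d\mu=1$. Put $j\define m\varphi\varphi'$. Then
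$j'=(\varphi'^2-\varphi^2)m$, and differentiating the quotient gives
$(\log P)'(1)=\int Vj'\,dx$. The zeros of $\varphi$ and $\varphi'$ in $\overline U$ are
simple. Hence $j\log|\varphi|$ and $j\log|m\varphi'|$ are absolutely continuous and
vanish at $a$ and $b$. Integrating by parts and using $(m\varphi')'=-m\varphi$, we find
\begin{equation}\label{eq:parts}
\int_Uj'\log|\varphi|\,dx=-1,\qquad\int_Uj'\log|m\varphi'|\,dx=1.
\end{equation}
Since $V=\log|\varphi'/\varphi|+\log|\varphi|-\log|m\varphi'|$, this proves \eqref{eq:P}.

Now let $\varpi=2$. By \eqref{eq:P}, \eqref{eq:parts}, and two applications of Jensen's
inequality,
\begin{equation*}
2\big((\log P)'(1)+1\big)
=\int\varphi'^2\log\varphi'^2\,d\mu-\int\varphi^2\log\varphi'^2\,d\mu
>-\log\int\varphi^2\varphi'^2\,d\mu.
\end{equation*}
The inequality is strict because $\varphi'^2$ is not constant. As
$\int\varphi^2\varphi'^2\,d\mu=\frac13\int\varphi^4\,d\mu$, it remains to show
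$\int\varphi^4\,d\mu\leq3$. Let $\Lambda(t)\define\log\int e^{t\varphi}\,d\mu$. In view
of $t\int\varphi'^2e^{t\varphi}\,d\mu=\int\varphi e^{t\varphi}\,d\mu$, the Log-Sobolev
inequality for $e^{t\varphi/2}$ reads $t\Lambda'-\Lambda\leq\frac t2\Lambda'$. That is,
\begin{equation*}
0\geq t\Lambda'(t)-2\Lambda(t)
=\frac{t^3}6\int\varphi^3\,d\mu+\frac{t^4}{12}\left(\int\varphi^4\,d\mu-3\right)
+\mathcal O(t^5)
\end{equation*}
for $t$ of either sign. So the third moment vanishes and the fourth is at most $3$.
\end{proof}

To state the formula for $Q$, we need some notation. Given an integrable function
$p\geq0$ on $\R$ with $\int sp(s)\,ds=0$, we set
\begin{equation*}
w(s)\define\int_s^\infty yp(y)\,dy,\qquad\tau\define\frac wp,\qquad
\ell\define\log\tau,\qquad p_\pm(s)\define e^{\pm s/2}p(s),
\end{equation*}
where $\tau$ and $\ell$ are defined on $\{p>0\}$. The function $\tau$ is known as the
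\emph{Stein kernel} of $p$. We abbreviate $\av g_\pm\define\int gp_\pm\,ds$ and write
$h(q)\define-\int q\log q\,ds$. All functions $p$ below have compact support or Gaussian
decay, and integration by parts yields
\begin{equation}\label{eq:stein}
\int sgp\,ds=\int g'w\,ds,\qquad\text{in particular}\qquad\av\tau_\pm=\pm2\av s_\pm,
\end{equation}
for smooth $g$ such that $g$ and $g'$ grow at most exponentially.

\begin{defn}\label{def:admissible}
Let $p$ be positive and continuous on a bounded open interval and zero elsewhere. We call
$p$ \emph{admissible} if
\begin{enumerate}
\item $p_+$ and $p_-$ are probability densities and $\int sp\,ds=0$,
\item $\av{s^2}_\pm-\av s_\pm^2\leq\av\tau_\pm$ for both signs,
\item $\tau$ is bounded and $\ell,\log p\in L^2(p\,ds)$.
\end{enumerate}
\end{defn}

The central object of this article is the functional
\begin{equation}\label{eq:D}
\D(p)\define h(p_+)-h(p_-)
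+\frac12\int\ell\,\Big[\Big(\frac\tau2-s-1\Big)p_++p_-\Big]\,ds.
\end{equation}

\begin{proposition}\label{prop:Q}
Suppose that $\varpi=2>2\alpha$ and that the extremal $f$ is increasing. Let $p$ be the
density of the image of the measure $f\mu$ under $\sigma\define\log f^2$. Then $p$ is
admissible and
\begin{equation*}
(\log Q)'(1)=-1+\frac{\D(p)}{\ent_\mu(f^2)}.
\end{equation*}
\end{proposition}
\begin{proof}
The functions $p_-$ and $p_+$ are the densities of $\sigma$ under $\mu$ and under
$\nu\define f^2\mu$. Equation \eqref{eq:EL} says that $(fm\sigma')'=-\sigma fm$. Hence
$\int sp\,ds=0$ and
\begin{equation*}
p\circ\sigma=fm/\sigma',\qquad w\circ\sigma=fm\sigma',\qquad\tau\circ\sigma=\sigma'^2.
\end{equation*}
This gives condition 1 of Definition~\ref{def:admissible}. It also gives condition 3,
since $\sigma'$ vanishes only at $a$ and $b$, and to first order.

Condition 2 is the Poincar\'e inequality with constant $1$ for $\mu$ and $\nu$, applied
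to $\sigma$. For $\mu$ it holds since $\alpha\leq1$. For $\nu$, let $g$ be smooth and use
\eqref{eq:EL} to compute
\begin{equation*}
2\E(fg)=2\int g'^2\,d\nu+\int g^2\sigma\,d\nu,\qquad
\ent_\mu(f^2g^2)=\ent_\nu(g^2)+\int g^2\sigma\,d\nu.
\end{equation*}
Thus $\nu$ inherits the Log-Sobolev inequality with constant $2$, and with it the
Poincar\'e inequality with constant $1$.

Put $A\define\ent_\mu(f^2)=2\E(f)=\av s_+=\frac12\av\tau_+$. Differentiating $Q$ and
changing variables to $s=\sigma(x)$, we obtain
\begin{equation*}
A\,(\log Q)'(1)=\int_UV\big(2f'^2-f^2\log f^2+f^2-1\big)\,d\mu
=\av{V\Big(\frac\tau2-s\Big)}_++\av V_+-\av V_-.
\end{equation*}
As a function of $s$, the potential is
$V=-\log p_--\frac\ell2=\frac\ell2+\frac s2-\log w$. The first of these expressions gives
\begin{equation*}
\av V_+-\av V_-=A+h(p_+)-h(p_-)-\frac12\av\ell_++\frac12\av\ell_-.
\end{equation*}
Next, $(\frac\tau2-s)p_+=(e^{s/2}w)'$ and $w'/w=-s/\tau$. Since $w$ vanishes at the ends
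of its support, the second expression and an integration by parts give
\begin{equation*}
\av{\Big(V-\frac\ell2\Big)\Big(\frac\tau2-s\Big)}_+
=-\int\Big(\frac12+\frac s\tau\Big)e^{s/2}w\,ds=-2A.
\end{equation*}
Adding up, $A\,(\log Q)'(1)=\D(p)-A$.
\end{proof}

The sign of this derivative is supplied by the following inequality, whose proof we defer
to Section~\ref{sec:positive}.

\begin{proposition}\label{prop:positive}
Every admissible $p$ satisfies $\D(p)>0$.
\end{proposition}

\section{Proofs of the Main Results}\label{sec:proofs}

We use the Holley--Stroock principle \cite{HS} in the following form: if $\beta H$ is
changed by at most $\varepsilon$ in the uniform norm, then each of the two constants
changes at most by a factor $e^{2\varepsilon}$.

\begin{proof}[Proof of Theorems~\ref{thm:lsi} and \ref{thm:poincare}]
\emph{Step 1: $U$ is bounded and $H\in\C^\infty(\overline U)$.} Neumann eigenvalues on an
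interval are simple, so $\alpha_\beta$ is differentiable \cite[Theorem 1.1]{Sieber}. By
\eqref{eq:quotients}, $\beta\partial_\beta\log\alpha_\beta=(\log P)'(1)$, and
\eqref{eq:formula} follows from \eqref{eq:P}. The integrand there is non-negative, and it
is positive near the endpoints of $U$. This proves \eqref{eq:poincare}.

We claim that, for every $\beta>0$,
\begin{equation}\label{eq:dini}
\liminf_{\theta\downarrow1}
\frac{\log(\theta\varpi_{\theta\beta})-\log\varpi_\beta}{\theta-1}>0.
\end{equation}
If $\varpi_\beta=2\alpha_\beta$, then $\varpi_{\theta\beta}\geq2P(\theta)$ with equality
at $\theta=1$, and Proposition~\ref{prop:P} applies. Suppose that
$\varpi_\beta>2\alpha_\beta$. An affine change of the space variable multiplies the
constants at all temperatures by the same number. We may thus assume that
$\varpi_\beta=2$ and that the extremal is increasing. Then \eqref{eq:dini} follows from
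\eqref{eq:quotients} and Propositions~\ref{prop:Q} and \ref{prop:positive}.

The function $\beta\mapsto\log(\beta\varpi_\beta)$ is continuous by the Holley--Stroock
principle, and its lower right Dini derivative is everywhere positive by \eqref{eq:dini}.
It is therefore strictly increasing.

\emph{Step 2: $U$ is bounded and $H\in\C(\overline U)$.} Approximate $H$ uniformly by
polynomials. By the Holley--Stroock principle, \eqref{eq:lsi} and \eqref{eq:poincare}
pass to the limit.

\emph{Step 3: The general case.} In both theorems $\alpha_{\beta_2}<\infty$, which
implies $\int e^{c|x|}\,d\mu_{\beta_2}<\infty$ for some $c>0$ \cite[Section 4.4]{BGL}.
With $\theta=\beta_1/\beta_2$, H\"older's inequality gives
\begin{equation*}
Z_{\beta_1}\leq\left(\int_Ue^{c|x|-\beta_2H}\,dx\right)^\theta
\left(\int_Ue^{-\frac{c\theta}{1-\theta}|x|}\,dx\right)^{1-\theta}<\infty.
\end{equation*}
Let $J\subset U$ be a compact interval. By \eqref{eq:extension}, the constants of
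$\mu_{\beta_2}(\cdot|J)$ are bounded by those of $\mu_{\beta_2}$. Step 2 on $J$ then
shows that, for all $f\in H^1(U,\mu_{\beta_1})$,
\begin{equation*}
\ent_{\mu_{\beta_1}(\cdot|J)}(f^2)
\leq\frac{\varpi_{\beta_2}}\theta\int f'^2\,d\mu_{\beta_1}(\cdot|J).
\end{equation*}
We let $J\uparrow U$. Since $f^2\log f^2$ is bounded below, monotone convergence yields
\eqref{eq:lsi}. The same argument for the variance yields \eqref{eq:poincare}.
\end{proof}

In higher dimension, heating can create a bottleneck, because a narrow channel of low
energy loses weight relative to its wider surroundings. We turn this into a proof.

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Rescaling $H$, we may take $\beta_2=1$ and $\beta_1=\theta\in(0,1)$. Let first $d=2$. Fix
an even $\chi\in\C_c^\infty(\R)$ with $\chi\geq0$, $\chi=0$ on $[-1,1]$, and $\chi=1$ on
$[2,3]$. For $K,\delta>0$, set
\begin{equation*}
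T(x,u)\define\big(x,\ \delta(u+K\chi(x)\tanh u)\big),\qquad
j(x,u)\define1+\frac{K\chi(x)}{\cosh^2u}.
\end{equation*}
The map $T$ is a diffeomorphism of $\R^2$ with Jacobian determinant $\delta j$. Given
$K$, we choose $\delta$ so small that $T$ is $\sqrt2$-Lipschitz. Define $H$ by
$H\circ T=\frac12(x^2+u^2)+\log j$. Then $Z_\beta<\infty$ for all $\beta>0$, and
$\mu_\beta$ is the image under $T$ of the probability measure proportional to
\begin{equation*}
e^{-\beta(x^2+u^2)/2}\,j(x,u)^{1-\beta}\,dx\,du.
\end{equation*}
For $\beta=1$ this is the standard Gaussian, so $\varpi_1\leq4$ by Gross's inequality
\cite{Gross}. For $\beta=\theta$, the centered test function $(-1)\vee(x\wedge1)$ gives
\begin{equation*}
\alpha_\theta\geq\frac{\mu_\theta(|x|\geq1)}{\mu_\theta(|x|<1)}\geq c_\theta K^{1-\theta},
\end{equation*}
where $c_\theta>0$ depends on $\theta$ only. It remains to take $K$ large. If $d>2$, add
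$\frac12\sum_{i\geq3}x_i^2$ to $H$ and use tensorization.
\end{proof}

\section{Application: Bounds at Every Temperature}\label{sec:application}

Monotonicity converts low-temperature asymptotics into bounds without error terms. The
\emph{Polyak--\L ojasiewicz constant} $C_{\mathrm{PL}}$ of $H$ is the least $C$ with
$H-\inf H\leq\frac C2|\nabla H|^2$. In our normalization, Chewi and Stromme
\cite[Theorem 1]{CS} proved the following:

\begin{proposition}\label{prop:CS}
Let $H\in\C^2(\R^d)$ have a unique global minimizer and let $Z_\beta<\infty$ for all
$\beta>0$. If $C_{\mathrm{PL}}<\infty$ and $\triangle H\leq C(1+|\nabla H|^2)$ for some
$C>0$, then $\beta\varpi_\beta\to2C_{\mathrm{PL}}$ as $\beta\to\infty$.
\end{proposition}

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:CS} with $d=1$, the convergence is
monotone. In particular, for all $0<\beta_0\leq\beta$,
\begin{equation*}
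\frac{\beta_0\varpi_{\beta_0}}\beta\leq\varpi_\beta\leq\frac{2C_{\mathrm{PL}}}\beta.
\end{equation*}
\end{corollary}
\begin{proof}
The constant $\varpi_{\beta_2}$ is finite for large $\beta_2$, so Theorem~\ref{thm:lsi}
applies to every pair of temperatures. The upper bound follows as $\beta_2\to\infty$.
\end{proof}

Theorem~\ref{thm:poincare} also limits the decay found in \cite{Sieber}:

\begin{corollary}
Let $U=(-a,a)$ be bounded and let $H$ be even, non-constant, and piecewise $\C^1$ on
$\overline U$. If $H$ is non-decreasing on $(0,a)$, then for all $0<\beta_1<\beta_2$
\begin{equation*}
(\beta_1/\beta_2)^2\,\alpha_{\beta_1}\leq\alpha_{\beta_2}<\alpha_{\beta_1}.
\end{equation*}
\end{corollary}
\begin{proof}
The second inequality is \cite[Theorem 1.4]{Sieber}, and the first is
\eqref{eq:poincare}.
\end{proof}

Thus $\log\alpha_\beta$ is a $2$-Lipschitz function of $\log\beta$ throughout this class,
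which contains the $O(2)$ single-spin Hamiltonian $-\cos x$ on $(-\pi,\pi)$.

\section{Positivity of the Functional $\D$}\label{sec:positive}

Proving an entropy inequality along a heat flow is a classical strategy \cite{BE,Stam}.
For the use of Stein kernels along such flows, see Ledoux, Nourdin, and Peccati
\cite{LNP}.

Fix an admissible function $p^0$, with associated functions $w^0$, $\tau^0$, and $\ell^0$,
and put $K\define\sup\tau^0$. Let $\gamma_t$ be the centered Gaussian density of variance
$t$ and define
\begin{equation*}
p^t\define e^{-t/8}\,p^0*\gamma_t.
\end{equation*}
Then $\int sp^t\,ds=0$, and $p^t_\pm$ is the convolution of $p^0_\pm$ with the normal law
of mean $\pm t/2$ and variance $t$. By \eqref{eq:stein}, both sides of condition 2 in
Definition~\ref{def:admissible} increase by $t$. Hence \emph{conditions 1 and 2 hold for
all $t>0$}.

Let $S$ be a random variable with density proportional to $p^0$, and let
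$S_t\define S+B_t$ for an independent Brownian motion $B$. From
$s\gamma_t=-t\gamma_t'$ we get
\begin{equation}\label{eq:flow}
w^t=e^{-t/8}\,w^0*\gamma_t+tp^t,\qquad\text{that is,}\qquad
\tau^t(S_t)=t+\mathbb E\big[\tau^0(S)\,\big|\,S_t\big].
\end{equation}
In particular, $t\leq\tau^t\leq t+K$. Since $S$ is bounded, the derivatives of $\tau^t$
and $\log p^t$ grow at most polynomially in $s$, while $p^t$ has Gaussian decay. These
bounds are locally uniform in $t>0$ and justify all differentiations and integrations by
parts below. We drop the superscript $t$ when no confusion can arise.

\subsection{A Cram\'er--Rao Bound}

The next lemma is the only place where condition 2 is used.

\begin{lemma}\label{lem:CR}
For every $t>0$, we have $\av{s/\tau}_+-\av{s/\tau}_-\geq1$.
\end{lemma}
\begin{proof}
Let $N(r)\define\int e^{rs}w(s)\,ds$ and $n\define N'/N$. The probability density
$e^{rs}w/N(r)$ has variance $n'(r)>0$. Its logarithmic derivative $r-s/\tau$ has mean
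zero and, by the Cram\'er--Rao inequality, second moment at least $1/n'(r)$. Hence
$\int(s/\tau)^2e^{rs}w\,ds\geq N(r^2+1/n')$. We integrate in $r$ and use
$s\int_{-1/2}^{1/2}e^{rs}\,dr=e^{s/2}-e^{-s/2}$ to obtain
\begin{equation}\label{eq:CR}
\av{s/\tau}_+-\av{s/\tau}_-\geq\int_{-1/2}^{1/2}N\Big(r^2+\frac1{n'}\Big)\,dr.
\end{equation}

By \eqref{eq:stein}, $rN(r)=\partial_r\int e^{rs}p\,ds$. As $p_+$ and $p_-$ have the same
mass, it follows that $\int_0^{1/2}r\big(N(r)-N(-r)\big)\,dr=0$. The function
$\log N(r)-\log N(-r)$ thus vanishes at $0$ and at some point of $(0,\frac12)$. Rolle's
theorem provides an $r_0\in(0,\frac12)$ with $n(-r_0)=-n(r_0)$. Since $n$ is strictly
increasing, $n(r)$ has the sign of $r$ for $|r|\geq r_0$. Consequently,
\begin{equation*}
k(r)\define\begin{cases}r/n(r),&|r|\geq r_0,\\ r_0/n(r_0),&|r|\leq r_0,\end{cases}
\end{equation*}
is continuous and piecewise smooth, and $k'(r-kn)=0$ away from $\pm r_0$. The function
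$G\define N(2kr-k^2n)$ therefore satisfies
\begin{equation*}
G'=N\big(2krn-k^2n^2+2k-k^2n'\big)\leq N\Big(r^2+\frac1{n'}\Big).
\end{equation*}
Writing $N_\pm\define N(\pm\frac12)$ and $n_\pm\define|n(\pm\frac12)|$, we conclude that
the right-hand side of \eqref{eq:CR} is at least
\begin{equation*}
G(\tfrac12)-G(-\tfrac12)=\frac{N_+}{4n_+}+\frac{N_-}{4n_-}.
\end{equation*}
Finally, \eqref{eq:stein} gives $\av\tau_\pm=N_\pm$, $\av s_\pm=\pm N_\pm/2$, and
$\av{s^2}_\pm=N_\pm(1+n_\pm/2)$. Condition 2 thus says precisely that
$n_\pm\leq N_\pm/2$. Each of the two fractions is therefore at least $\frac12$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:positive}}

We need two further lemmas, which are proven at the end of the section.

\begin{lemma}\label{lem:dissipation}
For every $t>0$,
\begin{equation}\label{eq:dissipation}
-4\frac d{dt}\D(p^t)=\av{s/\tau}_+-\av{s/\tau}_--1
+\av{\Big(\frac\tau2+e^{-s}+s-1\Big)\ell'^2}_+.
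\end{equation}
\end{lemma}

\begin{lemma}\label{lem:limits}
We have $\D(p^t)\to\D(p^0)$ as $t\downarrow0$ and $\D(p^t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Since $e^{-s}+s-1\geq0$, the last term in \eqref{eq:dissipation} is positive unless
$\tau^t$ is constant. In that case $S_t$ would be Gaussian. By Cram\'er's decomposition
theorem, this is impossible for a bounded, non-constant $S$. Together with
Lemma~\ref{lem:CR}, this shows that $t\mapsto\D(p^t)$ is strictly decreasing on
$(0,\infty)$. Lemma~\ref{lem:limits} now gives $\D(p^0)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dissipation}]
With $b(s)\define e^{-s/2}-(s+1)e^{s/2}$, we can write
\begin{equation*}
\D(p)=h(p_+)-h(p_-)+\frac14\int e^{s/2}w\ell\,ds+\frac12\int bp\ell\,ds.
\end{equation*}
From $p=w/\tau$ we get $(\log p_\pm)'=\pm\frac12-s/\tau-\ell'$. This function has mean
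zero under $p_\pm$, so
\begin{equation}\label{eq:score}
\av{\ell'}_\pm=\pm\tfrac12-\av{s/\tau}_\pm.
\end{equation}
Using de Bruijn's identity and $\av{\ell''}_\pm=-\av{\ell'(\log p_\pm)'}_\pm$, we find
\begin{equation}\label{eq:d1}
\frac d{dt}h(p_\pm)=-\frac12\av{(\log p_\pm)''}_\pm
=\frac12\av{\frac1\tau-\frac{s\ell'}\tau+\ell''}_\pm
=\frac12\av{\frac1\tau+\ell'^2\mp\frac{\ell'}2}_\pm.
\end{equation}

Let $\mathcal L\define\partial_t-\frac12\partial_s^2+\frac18$. Then $\mathcal Lp=0$ and,
by \eqref{eq:flow}, $\mathcal Lw=p$. Inserting $w=e^\ell p$ in the latter equation yields
$p(\partial_t\ell-\frac12\ell'')-p'\ell'=p(\frac1\tau+\frac12\ell'^2)$. Since
$w'=\tau p'+w\ell'$, it follows that
\begin{equation*}
\mathcal L(p\ell)=p\Big(\frac1\tau+\frac{\ell'^2}2\Big),\qquad
\mathcal L(w\ell)=p\Big(\ell+1-\frac{\tau\ell'^2}2\Big).
\end{equation*}
For a time-independent weight $g$, we have
$\frac d{dt}\int gF=\int g\,\mathcal LF+\int(\frac12g''-\frac18g)F$. The factor
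$\frac12g''-\frac18g$ vanishes for $g=e^{s/2}$ and equals $-\frac12e^{s/2}$ for $g=b$.
Hence
\begin{align}
\frac d{dt}\,\frac14\int e^{s/2}w\ell\,ds
&=\frac14\av{\ell+1-\frac{\tau\ell'^2}2}_+,\label{eq:d2}\\
\frac d{dt}\,\frac12\int bp\ell\,ds
&=\frac12\av{\frac1\tau+\frac{\ell'^2}2}_-
-\frac12\av{(s+1)\Big(\frac1\tau+\frac{\ell'^2}2\Big)}_+-\frac14\av\ell_+.\label{eq:d3}
\end{align}
When we combine \eqref{eq:d1}--\eqref{eq:d3}, the terms $\av\ell_+$ and $\av{1/\tau}_\pm$
cancel. What remains is
\begin{equation*}
4\frac d{dt}\D(p^t)=1-2\av{s/\tau}_+-\av{\ell'}_+-\av{\ell'}_-
-\av{\Big(\frac\tau2+s-1\Big)\ell'^2}_+-\av{\ell'^2}_-.
\end{equation*}
By \eqref{eq:score} and $p_-=e^{-s}p_+$, this is \eqref{eq:dissipation}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
\emph{The limit $t\to\infty$.} Convolution increases $h$, and the Gaussian maximizes $h$
for a given variance. So both $h(p^t_+)$ and $h(p^t_-)$ lie between
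$\frac12\log(2\pi et)$ and $\frac12\log(2\pi e(t+C))$, and their difference tends to
zero. The function in square brackets in \eqref{eq:D} has integral zero by
\eqref{eq:stein}. Its $L^1$-norm is $\mathcal O(\sqrt t)$, because $|\tau-t|\leq K$ and
$\av{|s-t/2|}_+=\mathcal O(\sqrt t)$. As $0\leq\ell-\log t\leq K/t$, the integral in
\eqref{eq:D} is $\mathcal O(t^{-1/2})$.

\emph{The limit $t\downarrow0$.} Again $h(p^t_\pm)\geq h(p^0_\pm)$. Moreover, $p^t_\pm$
converges weakly to $p^0_\pm$ with converging second moments. Lower semicontinuity of the
relative entropy with respect to $\gamma_1$ gives $\limsup h(p^t_\pm)\leq h(p^0_\pm)$, so
the entropies converge.

The integral in \eqref{eq:D} equals $e^{-t/8}\|p^0\|_{L^1}\,\mathbb E[X_tY_t]$, where
\begin{equation*}
X_t\define\log\tau^t(S_t),\qquad
Y_t\define\Big(\frac{\tau^t(S_t)}2-S_t-1\Big)e^{S_t/2}+e^{-S_t/2}.
\end{equation*}
The conditional expectation in \eqref{eq:flow} is the best $L^2$-approximation of
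$\tau^0(S)$ by a function of $S_t$. Comparing it with $g(S_t)$, where $g$ is a bounded
continuous approximation of $\tau^0$, shows that $\tau^t(S_t)\to\tau^0(S)$ in $L^2$.
Hence $X_tY_t\to X_0Y_0$ in probability. By Jensen's inequality,
\begin{equation*}
\mathbb E\big[\ell^0(S)\,\big|\,S_t\big]\leq X_t\leq\log(t+K),
\end{equation*}
so $(X_t)_{t\leq1}$ is bounded in $L^2$ by condition 3. As $(Y_t)_{t\leq1}$ is bounded in
$L^4$, the products $X_tY_t$ are uniformly integrable. Therefore
$\mathbb E[X_tY_t]\to\mathbb E[X_0Y_0]$.
\end{proof}

\end{document}
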